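# Static Strategies for Games with Breakable Moves

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A strategy is a plan drawn up before the game, and the game may change after the plan is made. Başkent [4] illustrates this with a gamepad. A button breaks in the middle of play, and every move controlled by that button is lost for good. His *restricted strategy logic* (RSL) models the player's reaction by the simplest possible update: the strategy $\mu!a$ is $\mu$ with the move $a$ struck out.

Is that update enough? There is reason to doubt it. One button labels moves all over the game tree. Its loss may spoil a line of play far ahead, so the player may want to turn away now, although the move she had planned still works. Her position includes the set of broken buttons, and there are exponentially many such sets. We might expect that she has to plan again after each break, and that doing so is as hard as solving sabotage games, which is PSPACE-complete [14].

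In this paper we answer the question for two-player game trees with perfect information. During play, each player may break buttons of the other, subject to any constraint that is closed under subsets. We call a strategy *static* if it fixes in advance a ranking of the moves at each of the player's own states, and the buttons she will break at each state of the opponent. The player makes her highest-ranked unbroken move, so her only update is deletion. We prove the following.

1. Whatever a player can guarantee about the path of the play, she can guarantee with a static strategy. This holds with chance moves and on infinite trees. It fails for the unranked strategies of RSL, and it fails on acyclic graphs.
2. On a tree with $n$ states and no chance moves, the winner and a static winning strategy can be found in $O(n^2)$ steps, counting a test of the constraint as one step. For arbitrary payoffs, a static Nash equilibrium can be found in $O(n^3)$ steps.
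3. For finite strictly competitive games with chance moves and budget constraints, the value has a fully polynomial additive approximation scheme. The exact threshold problem is in NP ∩ coNP.
4. Without strict competition, the backward induction outcome may require real revision. Computing it is PSPACE-complete, even on explicit trees without chance in which only one player's buttons can break.

Section 2 recalls what we need from RSL. Section 3 introduces games with breakable moves, revisits the centipede game and states the results. Section 4 discusses related work. The proofs are in the Appendix.

## 2 Restricted strategy logic

We recall the framework of [4], which builds on the strategy logic of Ramanujam and Simon [18]. There are two players, $P1$ and $P2$, and $-i$ denotes the opponent of $i$. Fix a finite set $\Sigma$ of moves, which we also call *buttons*.

A game tree is $T=(S,\Rightarrow,s_0,\lambda)$. The partial function $\Rightarrow\,:S\times\Sigma\to S$ gives the edges of a tree rooted at $s_0$, and $\lambda(s)$ is the player to move at $s$. We write $moves(s)$ for the set of labels leaving $s$, and $sa$ for the state reached from $s$ by $a$. A label may occur at many states.

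A strategy in RSL assigns a set $\mu(s)$ of moves to each state of its player. The restriction $\mu!a$ removes $a$ from these sets for the rest of the play. It does not affect the opponent, who has a gamepad of his own. Strategies are described by specifications. The specification $[\varphi\to a]^i$ tells player $i$ to play $a$ when $\varphi$ holds, and specifications are combined by $+$ (or) and $\cdot$ (and). The formula $\sigma\rightsquigarrow_i\psi$ says that, by following $\sigma$, player $i$ keeps $\psi$ true and always has a move available.

We use these notions, but none of the theorems of [4].

## 3 Games with breakable moves

### 3.1 Basics

We allow a third kind of state, a *chance state*. It has at least one move, and its moves are drawn with given positive probabilities. Leaves are states of a player with no moves.

Each player $i$ has a nonempty family $\mathcal F_i\subseteq 2^\Sigma$ that is closed under subsets. Its members, the *admissible* sets, are the sets of her buttons that may be broken together. A button of hers that lies in no admissible set is *sturdy*. The main example is a *priced* family
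$$\mathcal F_i=\Big\{B:\sum_{a\in B}c_i(a)\le k_i\Big\},$$
where the prices $c_i(a)$ and the budget $k_i$ are nonnegative integers.

A *position* is a triple $(s,B_1,B_2)$, where $B_i\in\mathcal F_i$ is the set of broken buttons of player $i$. Play starts at $(s_0,\emptyset,\emptyset)$. At a state $s$ of player $i$, two things happen.

1. The opponent replaces $B_i$ by an admissible superset $B'$, possibly $B_i$ itself.
2. Player $i$ chooses $a\in moves(s)\setminus B'$, and play passes to $sa$. If there is no such move, play stops at $s$.

Both players see everything. Accidents are covered in the worst case by letting the opponent choose them. A *strategy* assigns a legal choice to every history at which its player has to move or to break. The *path* of a play is its sequence of states.

In a finite game, stopping at $s$ pays $u_i(s)$ to player $i$. The game is *strictly competitive* if $u_2=-u_1$, and we then write $u$ for $u_1$. Such a game has a value, by backward induction on positions.

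**Definition 1.** A *static strategy* for player $i$ consists of a linear order $\rho(s)$ on $moves(s)$ for each of her states, and a set $\beta(s)\subseteq\Sigma$ for each state of the opponent. The union of the sets $\beta(s)$ along any path must belong to $\mathcal F_{-i}$. At her own state she plays the first unbroken move of $\rho(s)$. At the opponent's state she breaks the buttons in $\beta(s)$.

Let $\rho!a$ be the result of striking $a$ from every list. A static player replaces $\rho$ by $\rho!a$ when $a$ breaks, and makes no other change. She need not even be told what is broken, since she can try her buttons in order.

Rankings are expressible as specifications. If the observable $p$ names a state ranked $b_1,\dots,b_r$, take the product over $j$ of
$$\Big[\,p\wedge\langle b_j\rangle\top\wedge\bigwedge_{l<j}\neg\langle b_l\rangle\top\;\to\; b_j\Big]^i,$$
read in the tree from which her broken moves have been removed.

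**Theorem 1.** *Let $f$ be a strategy of player $i$ on a finite or infinite game tree. There is a static strategy $f^*$ with the following property. For every strategy $g$ of the opponent there is a strategy $g'$ such that $(f^*,g)$ and $(f,g')$ produce the same path, whatever the chance moves are.*

The idea is that $f^*$ pretends that the only broken buttons are those she had to skip on the way to the current state. In a tree, the state determines this set. Any further break has only used up the opponent's means.

The theorem applies to every objective that depends on the path, including the invariants expressed by $\rightsquigarrow_i$. Applying it to optimal strategies gives the following.

**Corollary 1.** *In a finite strictly competitive game, with or without chance, both players have optimal static strategies.*

Neither the rankings nor the tree can be dispensed with. In the next statement, $P1$ loses if she is left without a move at a state that is not a leaf.

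**Proposition 1.**

(a) *There is a game tree on which $P1$ can win, but every set-valued strategy updated by deletion alone either permits a losing play or can be left with no move to offer.*

(b) *If the tree is replaced by an acyclic graph, $P1$ may have a winning strategy but no static one. Deciding the winner on acyclic graphs is PSPACE-hard for priced families.*

### 3.2 A Case Study: Two Centipedes

In the centipede game of [4], the players alternate at $s_0,\dots,s_4$, starting with $P1$. Going down ($d$) at these states pays $(1,0)$, $(0,2)$, $(3,1)$, $(2,4)$ and $(5,2)$, respectively. Going across ($a$) throughout pays $(4,6)$.

Let $d$ of $P1$ be the only button that can break. Then $P2$ obtains his best payoff by breaking it at $s_0$ and going across, so the backward induction outcome is $(4,6)$. Static strategies suffice here: $P1$ ranks $d$ first everywhere, while $P2$ breaks $d$ and ranks $a$ first. This pair is a Nash equilibrium, and the update $\rho!d$ gives the restricted centipede of [4].

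Now consider a shorter centipede, in which $P1$ makes both moves.

$$\begin{array}{ccccc}
s_0&\xrightarrow{\ a\ }&s_1&\xrightarrow{\ x\ }&(2,2)\\
\downarrow d&&\downarrow d&&\\
(1,1)&&(0,3)&&
\end{array}$$

Her gamepad has a spare button $z$, and $\mathcal F_1=\{\emptyset,\{x\},\{z\}\}$. If $z$ is intact at $s_1$, then $P2$ breaks $x$ and the outcome is $(0,3)$. If $z$ is broken, he can do no more harm and the outcome is $(2,2)$. So $P1$ goes across at $s_0$ exactly when $z$ is broken. Knowing this, $P2$ breaks $z$ at once, and backward induction gives $(2,2)$.

No Nash equilibrium in which $P1$ is static has this outcome. She would have to rank $a$ first at $s_0$, and $P2$ would then gain by breaking $x$. To reach $(2,2)$, she must switch between two working buttons because a third one broke. Here the break serves as a commitment, and this is the source of the hardness in Theorem 4.

### 3.3 Algorithms, Equilibria, and Complexity

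From now on the tree is finite and given explicitly. It has $n$ states, and $n_s$ is the size of the subtree at $s$. For a strictly competitive game we scale $u$ into $[0,1]$.

The procedure $\mathrm{Test}(s,B_1,B_2,\theta,\delta)$ names a player. Call a payoff *good for $P1$* if it is at least $\theta$, and *good for $P2$* if it is less than $\theta+\delta$. The gap $\delta$ may be $0$ if there are no chance states, and otherwise lies in $(0,1]$. Number the moves $a_1,\dots,a_r$ at $s$ so that the sizes of their subtrees are nonincreasing.

**Test at a state of player $i$.** Put $B:=B_i$.

1. If $B\notin\mathcal F_i$, answer $i$.
2. If $moves(s)\subseteq B$, answer $1$ if $u(s)\ge\theta$, and $2$ otherwise.
3. Go through the moves $a_j\notin B$ in the order $j=r,\dots,1$. Call Test at $sa_j$, with $B$ in place of $B_i$ and the other arguments unchanged. As soon as a call answers $i$, add $a_j$ to $B$ and return to step 1.
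4. Answer $-i$.

Thus $B$ collects the buttons that the opponent is forced to break. Each addition makes earlier negative answers obsolete, so subtrees have to be solved again. Trying small subtrees first keeps the cost down.

**Test at a chance state** with probabilities $p_1,\dots,p_r$. For each $j\ge2$, compute $l_j:=\mathrm{Estimate}(sa_j,B_1,B_2,\delta)$. Give the answer of
$$\mathrm{Test}\Big(sa_1,\ B_1,\ B_2,\ \big(\theta-\textstyle\sum_{j\ge2}p_jl_j\big)/p_1,\ \delta\Big).$$

**Estimate$(s,B_1,B_2,\delta)$.** Put $l:=0$ and $\Delta:=\delta(4/3)^m$, where $m$ is the least integer that makes $\Delta>1$. Repeat the following $m$ times, and then return $l$.

1. Call $\mathrm{Test}(s,B_1,B_2,l+\Delta/4,\Delta/2)$.
2. If the answer is $1$, add $\Delta/4$ to $l$.
3. Multiply $\Delta$ by $3/4$.

**Lemma 1.** *Let $B_1,B_2$ be admissible. If $\mathrm{Test}(s,B_1,B_2,\theta,\delta)$ answers $w$, the run yields a static strategy for $w$ on the subtree at $s$. This strategy guarantees an expected payoff good for $w$ from every position $(s,B_1',B_2')$ with $B'_w\supseteq B_w$ and $B'_{-w}=B_{-w}$. If Estimate returns $l$, the run yields in the same sense static strategies with which $P1$ guarantees at least $l$ and $P2$ guarantees less than $l+\delta$.*

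In counting steps, we treat a comparison of payoffs or a membership test for $\mathcal F_i$ as one step.

**Theorem 2.** *In a strictly competitive game without chance, $O(n^2)$ steps suffice to decide whether the value is at least $\theta$, and to find a static strategy for the appropriate player that proves the answer. For priced families the problem is P-complete, already on trees of depth two where only $P1$ moves.*

It matters that buttons break *during* play. If $P2$ has to break them all before the first move, deciding whether he can win is NP-hard. Indeed, let $P1$ select an edge $\{x,y\}$ of a graph by a sturdy move, and then have to press $x$ and $y$ in turn. To stop her, $P2$ needs a vertex cover within his budget.

**Corollary 2.** *Every finite game without chance, with arbitrary payoffs, has a Nash equilibrium in static strategies. Neither player gains by deviating to any strategy, static or not. Such an equilibrium can be found in $O(n^3)$ steps.*

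**Theorem 3.** *Consider strictly competitive games with chance, with payoffs in $[0,1]$ and value $v$.*

(a) *For $0<\varepsilon\le1$, at most $6n^3/\varepsilon$ calls of Test yield a number $l$ with $l\le v<l+\varepsilon$, together with static strategies guaranteeing these two bounds.*

(b) *For priced families and rational input of length $L$, this takes time polynomial in $L$ and $1/\varepsilon$. The exact value can be computed in time $L^{O(\log n)}$.*

(c) *For such inputs, deciding whether $v\ge\theta$ is in NP ∩ coNP.*

Finally, we turn to backward induction with arbitrary payoffs. To make its payoff unique, let each player break ties in favour of the other. The lower bound holds under any rule for ties.

**Theorem 4.** *For explicit trees without chance and priced families, deciding whether the backward induction payoff of $P1$ reaches a given number is PSPACE-complete. This remains true if only the buttons of $P1$ can break, each button is either sturdy or free of charge, and every state that is not a leaf has a sturdy move.*

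So in the same class of games a Nash equilibrium is easy to find and needs no revision, while subgame perfect play can need revision and is PSPACE-hard to compute.

## 4 Related Work and Conclusion

The gamepad, the update $\mu!a$ and the first centipede come from Başkent [4], who studies axiomatization and model checking for given restrictions. Paul, Ramanujam and Simon [16] also study restrictions of choice from a logical point of view.

Adversarial deletion during play goes back to van Benthem's sabotage games [5] and to the Canadian traveller problem. On graphs both are PSPACE-complete [14, 3], and Proposition 1(b) is a hardness result of the same kind. Raju, Bakirtzis and Topcu [17] solve budgeted sabotage games in time exponential in the budget. Aineto et al. [2] compute plans that survive a bounded number of action failures, allowing replanning. Abou El Wafa and Platzer [1] add sabotage of atomic games to game logic. Duan et al. [7] and Kujur [12] study removals that are fixed in advance.

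If every button labels a single edge and prices are equal, the tree case is a routine dynamic program over states and remaining budgets. Repeated labels defeat that program, because it matters *which* buttons are broken. We know of no earlier polynomial algorithm for this case, even with one breakable gamepad.

Rankings are a familiar response to missing actions. They occur in static failover routing [8]. Boutilier et al. [6] show that decision lists are optimal when the available actions are drawn afresh at each step. Schwarz et al. [20] obtain compact approximate equilibria for extensive games under independent random availability. With a budgeted adversary, [23] obtains decision lists that depend on the remaining budget. In Theorem 1 the losses are permanent and linked across the tree, and one list per state still suffices.

Corollary 2 applies the transfer from determinacy to equilibrium due to Gurvich [10] and Le Roux [13], and we reproduce Le Roux's algorithm for it. Running most recursive calls at reduced precision, as in Theorem 3, is an idea found in Shellman and Sikorski [21] and in Parys [15]. The value of giving up one's own options is Schelling's theme [19]. Hall-Andersen and Schwartzbach [11] prove PSPACE-hardness for games with an unbounded number of smart contracts. Theorem 4 needs only two players, one of whom can forbid moves of the other.

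In conclusion, once moves are ranked, the update of RSL is all that a player needs on a game tree to secure a guarantee. Further revision can be needed when a break serves as a commitment. We have not determined whether the exact value with chance moves can be computed in polynomial time.

## Appendix: Proofs

We use two standard facts. Evaluating monotone circuits is P-complete [9]. Deciding the truth of quantified Boolean formulas is PSPACE-complete [22], with the matrix in conjunctive or, by complementation, disjunctive normal form.

**Proof (Theorem 1).** Working down from the root, we attach to some states $s$ a history $h(s)$ that is consistent with $f$ and has just arrived at $s$. Write $B_i(s)$ and $B_{-i}(s)$ for its broken sets. Let $h(s_0)$ be empty, and suppose that $h(s)$ is defined.

- If $s$ is a chance state, $h(sa)$ extends $h(s)$ by $a$.
- If $s$ belongs to the opponent, let $\beta(s)$ be the broken set that $f$ chooses after $h(s)$. For $a\in moves(s)\setminus\beta(s)$, let $h(sa)$ extend $h(s)$ by this choice and the move $a$.
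- If $s$ belongs to $i$, put $C_0=B_i(s)$. As long as $C_t\in\mathcal F_i$ and $moves(s)\not\subseteq C_t$, let $b_{t+1}$ be the move that $f$ makes when the opponent chooses $C_t$ after $h(s)$. Let $h(sb_{t+1})$ be the resulting history, and put $C_{t+1}=C_t\cup\{b_{t+1}\}$. The moves $b_t$ are distinct, so the process ends with some $C_m$. Let $\rho(s)$ begin with $b_1,\dots,b_m$ and continue arbitrarily.

Every state other than the root has one parent, so $h(s)$ is defined at most once. Where it is undefined, take any ranking or put $\beta(s)=\emptyset$. The union of the sets $\beta(s)$ along a path is empty or is a set chosen by $f$, so it is admissible. This defines a static strategy $f^*$.

We claim that when a play consistent with $f^*$ arrives at a position $(s,B_1,B_2)$, the history $h(s)$ is defined and
$$B_i\supseteq B_i(s),\qquad B_{-i}=B_{-i}(s).$$
This holds at the root and is preserved at chance states. At a state of the opponent, he has the same moves available in the play as after $h(s)$, so the claim is preserved there too.

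At a state of $i$, let the opponent choose $B'\supseteq B_i\supseteq C_0$. There are two cases.

- Some $b_t$ is outside $B'$. Then $f^*$ plays the first such $b_t$, and $B'\supseteq C_{t-1}=B_i(sb_t)$, as claimed.
- All $b_t$ lie in $B'$. Then $C_m\subseteq B'$, so $C_m$ is admissible. The process must therefore have ended because $moves(s)\subseteq C_m$. The play stops at $s$, and so does the extension of $h(s)$ by $C_m$.

Now fix $g$. Each state $s$ is reached by at most one history consistent with $(f^*,g)$. For each state so reached, define $g'$ after $h(s)$ as follows. At the opponent's states it copies the move of $g$. At states of $i$ it chooses $C_{t-1}$ in the first case above and $C_m$ in the second. Elsewhere $g'$ is arbitrary. By induction, $(f,g')$ runs through the histories $h(s)$ along the path of $(f^*,g)$, and stops where that path stops. ∎

**Proof (Proposition 1).** In all three games below only $P1$ has breakable buttons.

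(a) At most one button may break. At the root, $P1$ can press $a$ and win, or press $b$ and reach a state where her only move, $c$, wins. Ranking $a$ above $b$ wins, since $b$ is used only after the one permitted break. If $b\in\mu(s_0)$, she may play $b$ with nothing broken, and then lose $c$. If $b\notin\mu(s_0)$, breaking $a$ leaves $\mu$ with nothing to offer.

(b) Let $\mathcal F_1=\{\emptyset,\{a\},\{b\}\}$. First $P2$ chooses between states $t_a$ and $t_b$. At $t_x$, $P1$ can press $x$ and win, or take a sturdy move to a common state $t$. At $t$ she chooses, by sturdy moves, between a state whose only move is $a$ and a state whose only move is $b$. Both of these moves win.

She wins by pressing $x$ at $t_x$ if she can, and otherwise heading for the other letter. A static strategy heads for a fixed letter $x$ at $t$. It loses when $P2$ goes to $t_x$ and breaks $x$.

For hardness, take $Q_1x_1\cdots Q_mx_m\,\varphi$ with $\varphi$ in conjunctive normal form. The literals are buttons of price $1$, the budget is $m$, and all other buttons are sturdy. At stage $t$, a literal $\ell$ of $x_t$ is selected, by $P1$ if $Q_t=\exists$ and by $P2$ otherwise. Then $P1$ can press $\ell$ and win, or move on to the common next stage. After stage $m$, $P2$ selects a clause, and $P1$ wins if she can press one of its literals.

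To survive the $m$ stages, $P2$ must break the $m$ selected literals, and so can break no others. Reading broken literals as false, $P1$ wins exactly when the formula is true. ∎

**Proof (Lemma 1).** We use induction on $n_s$, treating Test before Estimate at each state. Subtrees that the strategy never enters receive arbitrary rankings and no breaks.

Let $s$ belong to player $i$. Suppose that the run adds $b_1,\dots,b_m$ to $B$, in this order, and put $C_t=B_i\cup\{b_1,\dots,b_t\}$. Every recursive call is made with admissible sets, by step 1.

*The answer is $i$.* Let $\rho(s)$ begin with $b_1,\dots,b_m$. Below $sb_t$, use the strategy from the call that caused $b_t$ to be added. That call was made with $C_{t-1}$.

Let the opponent choose an admissible $B'\supseteq B_i'\supseteq B_i$. If $b_t$ is the first of these moves outside $B'$, then $B'\supseteq C_{t-1}$, and the induction hypothesis applies. If there is no such move, then $C_m\subseteq B'$ is admissible, so the run ended in step 2. The play then stops at $s$, and $u(s)$ is good for $i$.

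*The answer is $-i$.* The set $C_m$ is admissible. Put $\beta(s)=\{b_1,\dots,b_m\}$. Since $B_i'=B_i$, the broken set of $i$ becomes exactly $C_m$. If the run ended in step 2, the play stops with a payoff good for $-i$. Otherwise, the last pass through step 3 called Test with $C_m$ for every unbroken move, and each call answered $-i$. Use the strategies from those calls.

Now let $s$ be a chance state, and let $\theta'$ be the threshold passed to $sa_1$. Combine the strategy for $w$ from that call with the strategies for $w$ from the estimates. If $w=1$, the expected payoff is at least
$$p_1\theta'+\sum_{j\ge2}p_jl_j=\theta.$$
If $w=2$, it is less than
$$p_1(\theta'+\delta)+\sum_{j\ge2}p_j(l_j+\delta)=\theta+\delta.$$

In Estimate, we maintain static strategies with which $P1$ guarantees at least $l$ and $P2$ guarantees less than $l+\Delta$. Initially, any strategies that break nothing will do. Answer $1$ raises the lower bound to $l+\Delta/4$. Answer $2$ lowers the upper bound to $l+3\Delta/4$. In both cases the interval shrinks by the factor $3/4$, and at the end its length is $\delta$. ∎

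**Proof (Theorem 2).** Run Test at $(s_0,\emptyset,\emptyset)$ with $\delta=0$. Lemma 1 gives correctness and the strategy.

Consider one call at $s$, and a subcall that it makes at $sa_j$. If the subcall answers $i$, then $a_j$ is added to $B$ and is never tried again. Otherwise, $a_j$ is tried again only after one of $a_1,\dots,a_{j-1}$ has been added. Hence there are at most $j$ subcalls at $sa_j$. The first $j$ subtrees each have at least $n_{sa_j}$ states, so
$$j\le (n_s-1)/n_{sa_j}.\tag{1}$$
Multiplying along the path from the root, we see that a state $s$ receives at most $n/n_s$ calls. The total is at most $n^2$.

Including the times it is skipped, $a_j$ is inspected at most $j+1\le 2j$ times in each call at $s$. By (1), this is at most $2n/n_{sa_j}$ times in the whole run. Keep the broken sets in arrays, undoing changes on return, and assemble strategies by pointers. The run then takes $O(n^2)$ steps.

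For P-hardness, take a monotone circuit with output $o$ and a set $G$ of $g$ gates, inputs included. We may assume that every other gate has two distinct predecessors. The buttons are the gates, a button $z$, and a set $Y$ of $g$ further buttons. Any $g-1$ of them may break.

All states belong to $P1$. The root has a move $x$ for each $x\in G\cup Y$, leading to a state $s_x$ whose set of moves is
$$C_x=\begin{cases}
G&x\text{ is a true input},\\
\emptyset&x\text{ is a false input},\\
G\setminus\{b,c\}&x=b\wedge c,\\
(G\setminus\{b,c\})\cup\{z\}&x=b\vee c,\\
G\setminus\{o\}&x\in Y.
\end{cases}$$
The moves in $C_x$ lead to leaves of payoff $1$. All other states have payoff $0$. With broken set $B$, $P1$ wins from $s_x$ exactly when $|B\cup C_x|\ge g$.

Suppose that $o$ is false. The set $V$ of true gates is then admissible, and $P2$ breaks it at the root. For every remaining move $x$ we have $|V\cup C_x|\le g-1$, so he wins.

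Suppose that $o$ is true, and let $B$ leave $P1$ no winning move at the root. By induction along the circuit, $B$ contains every true gate. It then contains $o$, and hence all of $Y$. So $B$ is not admissible, and $P1$ wins. The reduction uses logarithmic space. ∎

**Proof (Corollary 2).** List the states as $o_1,\dots,o_n$ in nondecreasing order of $u_1$. Apply Theorem 2 to the indicator function of a set $W$ of states. It gives either a static strategy of $P1$ that forces the play to stop in $W$, or one of $P2$ that forces it to stop outside $W$.

Put $W_0=S$. Let $W_t=W_{t-1}\setminus\{o_t\}$ if $P1$ can force that set, and $W_t=W_{t-1}$ otherwise. Then $P1$ has a static strategy $f$ forcing $W_n$.

Let $o_t$ maximize $u_2$ on $W_n$. Since $o_t$ was not removed, $P2$ has a static strategy $g$ forcing the complement of $W_{t-1}\setminus\{o_t\}$. As $W_n\subseteq W_{t-1}$, the pair $(f,g)$ stops at $o_t$. A deviation of $P2$ stays in $W_n$, and a deviation of $P1$ stays in $\{o_1,\dots,o_t\}$. Neither is profitable. We used Theorem 2 at most $n+1$ times. ∎

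**Proof (Theorem 3).** (a) Run Estimate at the root with $\delta=\varepsilon$, and apply Lemma 1. We show by induction that Test at $s$ with gap $\delta\in(0,1]$ makes at most $n_s^3/\delta$ calls, itself included.

Estimate with parameter $\delta$ uses the gaps $\frac{\delta}{2}(4/3)^k$ for $1\le k\le m$. These are at most $2/3$, and their reciprocals sum to less than
$$\frac2\delta\sum_{k\ge1}(3/4)^k=\frac6\delta.$$
So the bound for Test at a state $s$ gives the bound $6n_s^3/\delta$ for Estimate at $s$.

Write $n_j$ for $n_{sa_j}$. At a player's state, (1) bounds the number of calls by
$$1+\frac1\delta\sum_j j\,n_j^3\;\le\;1+\frac{n_s-1}{\delta}\sum_j n_j^2\;\le\;1+\frac{(n_s-1)^3}{\delta}\;\le\;\frac{n_s^3}{\delta}.$$
At a chance state the number is at most
$$1+\frac1\delta\Big(n_1^3+6\sum_{j\ge2}n_j^3\Big)\;\le\;1+\frac{(n_s-1)^3}{\delta}\;\le\;\frac{n_s^3}{\delta}.$$
Here we used repeatedly that $(x+y)^3\ge x^3+7y^3$ for $x\ge y\ge0$.

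(b) A nested Estimate is called on a subtree of at most half the current size. Estimates are therefore nested to depth $d\le1+\log_2n$. Every gap has the form $\varepsilon(4/3)^k2^{-d}$ and lies between $\varepsilon(2/3)^d$ and $1$. Hence $k=O(\log(2n/\varepsilon))$, and each Estimate makes at most $K=O(\log(2n/\varepsilon))$ tests.

The numbers $l$ and the thresholds chosen by Estimate are sums of at most $K$ such gaps, each divided by $2$. Every other threshold arises from one of these by at most $n$ of the affine steps at chance states. All numbers thus have length polynomial in $L$ and the length of $\varepsilon$. Taking $\varepsilon$ to be a power of $1/2$, the first claim follows from (a).

For the exact value, let $D$ be the product of the denominators in the input. The value is the expected payoff of a pair of pure strategies, so it is a multiple of $1/D$. It is therefore determined by the run with $\varepsilon=1/(2D)$, for which $K=O(L)$.

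Along the path to a given state, the players' states multiply the number of calls by at most $n$ in total, by (1). The estimates multiply it by at most $K^{1+\log_2n}$. The run makes at most $n^2K^{1+\log_2n}$ calls, which gives the time $L^{O(\log n)}$.

(c) By Corollary 1, a static strategy of $P1$ certifies $v\ge\theta$, and a static strategy of $P2$ certifies $v<\theta$. It remains to compute, in polynomial time, what a given static strategy of player $i$ guarantees.

Let $R(s)$ be the set of buttons ranked above the move taken, collected over the states of $i$ on the path to $s$. To bring the play to $s$, the opponent must have broken all of $R(s)$. Consider the ordinary tree game in which he makes all the decisions, as follows.

- At a state $s$ of $i$, he may take any move $a\notin R(s)$ with $R(sa)\in\mathcal F_i$. He may stop if $R(s)\cup moves(s)\in\mathcal F_i$.
- At his own states, he may take any move outside the sets $\beta$ met so far. He stops if there is none.

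Every continuation that he can cause in the real game is among these options, because $\mathcal F_i$ is closed under subsets. Conversely, he can realize all of them by keeping the broken set equal to $R(s)$ on arrival at each $s$. Ordinary backward induction on this tree computes the guarantee. ∎

**Proof (Theorem 4).** A play has at most $2n$ choices, each of polynomial length. Depth-first evaluation therefore uses polynomial space.

For hardness, take $\Phi=Q_1x_1\cdots Q_mx_m\,\varphi$, where $\varphi$ is a nonempty disjunction of nonempty terms. The $2m$ literals are buttons of $P1$ that break free of charge. All other buttons of both players are sturdy. A set of literals is *$t$-proper* if it contains exactly one literal of each of $x_1,\dots,x_t$, and nothing else. Such a set defines an assignment to these variables, in which the broken literals are false.

*Outcomes.* We use the payoff pairs
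$$A=(m+2,-2),\quad H=(m+1,0),\quad X=(-1,-1),\quad Y=(-2,-3),$$
and $O_t=(m+1-t,\,e_t)$ for $1\le t\le m+1$. Here $e_t=1$ if $t\le m$ and $Q_t=\forall$, and $e_t=-1$ otherwise. We call $A$ the *alarm*. It is the unique best outcome for $P1$, while $P2$ prefers $H$ and every $O_t$ to it.

*A gadget.* Let $\mathcal C$ be a nonempty family of nonempty sets of literals. In the tree $K(\mathcal C;U,V)$, $P1$ first selects $C\in\mathcal C$ by a sturdy move. She then passes through one state for each $\ell\in C$. At that state $\ell$ leads onward, and a sturdy move leads to a leaf $V$. After the last literal comes a leaf $U$.

Suppose that both players strictly prefer $U$ to $V$. Their interests in the gadget then coincide, so backward induction gives $U$ whenever $U$ is still reachable. That is, it gives $U$ if some $C\in\mathcal C$ has no broken literal on entry, and $V$ otherwise.

Let $K'(\mathcal C)$ start with a state at which $P2$ chooses between a leaf $A$ and the tree $K(\mathcal C;X,Y)$. He prefers $X$ to $A$ and $A$ to $Y$. So $K'(\mathcal C)$ gives $X$ if some $C\in\mathcal C$ has no broken literal, and $A$ otherwise.

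*The tree.* There are states $s_1,\dots,s_{m+1}$ of $P1$, with $s_1$ as the root. The subtree at $s_{m+1}$ is $K(\mathcal T;H,O_{m+1})$, where $\mathcal T$ is the set of terms of $\varphi$. For $t\le m$, sturdy moves lead from $s_t$ to $s_{t+1}$, to a leaf $O_t$, and to fresh copies of the following *audits*:

- $K(\{\{x_j,\bar x_j\}\};A,Y)$ for each $j\le t$, which gives $A$ exactly when neither literal is broken;
- $K'(\{\{x_j\},\{\bar x_j\}\})$ for each $j\le t$, which gives $A$ exactly when both literals are broken;
- $K'(\{\{\ell\}\})$ for each literal $\ell$ of $x_{t+1},\dots,x_m$, which gives $A$ exactly when $\ell$ is broken.

Thus some audit at $s_t$ gives $A$ exactly when the broken set is not $t$-proper. An audit that does not give $A$ pays $P1$ a negative amount. The tree has polynomial size, and every state that is not a leaf has a sturdy move. Payoffs at such states are therefore irrelevant.

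*Claim.* Suppose that play arrives at $s_t$ with a $(t-1)$-proper broken set $B$. Then backward induction gives $H$ if $Q_tx_t\cdots Q_mx_m\,\varphi$ is true under the assignment of $B$, and gives $O_t$ otherwise.

For $t=m+1$, this is the property of the gadget. Let $t\le m$, and let $P2$ choose $B'\supseteq B$ at $s_t$. If $B'$ is not $t$-proper, $P1$ can obtain her unique best outcome, so the result is $A$.

If $B'$ is $t$-proper, she prefers $O_t$ to every audit. By induction, moving to $s_{t+1}$ gives $H$ if the rest of the formula is true under $B'$, and $O_{t+1}$ otherwise. Since
$$u_1(O_{t+1})<u_1(O_t)<u_1(H),$$
the result is $H$ in the first case and $O_t$ in the second.

Player $P2$ prefers both of these to $A$. He therefore chooses one of the two $t$-proper extensions of $B$, that is, a truth value for $x_t$. If $Q_t=\exists$, he prefers $H$ to $O_t$, so the result is $H$ exactly when some value makes the rest true. If $Q_t=\forall$, he prefers $O_t$ to $H$, so the result is $H$ exactly when both values do. This proves the claim, and no step depended on how ties are broken.

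The empty set is $0$-proper. Hence $P1$ receives $m+1$ if $\Phi$ is true, and $m$ if it is false. ∎
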